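# How Small Can a Safe Probable Set Be? Bounds and Extremal Examples for Probable Event Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probable event constraint requires feasibility at every outcome whose probability or density is at least $\alpha$. Li showed that it implies a chance constraint of level $1-\beta$ when these outcomes have total mass $1-\beta$. We study how far this rule can be improved when the $u$ uncertain parameters are independent, symmetric and peaked at zero, and the $m$ constraints are concave in them. For $m=1$, the sum of log-likelihood ratios in Li's rule can be replaced by the absolute value of the same sum with random signs. This needs no moment condition, and the probable set may be nonconvex or discrete. We give a bound for every $m$ and show that it is optimal, up to a factor of $2.55$, among bounds that use only the distributions of the likelihoods. If the parameters are also continuous and log-concave, we find the exact worst-case threshold for $m=1$. At fixed $\beta<1/2$, its logarithmic distance from the peak density has order $\sqrt u$, whereas Li's rule can require order $u$.

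## 1. Introduction

### 1.1. Background and motivation

Let $\xi$ be a vector of $u$ uncertain parameters, each integer or continuous. Let $P$ be its density with respect to the corresponding product of counting and Lebesgue measures. Probable event constrained optimization (PECO), introduced by Li [1] and developed in [2], is the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_j(x,y)\le 0\quad\text{for all } j\le m,\ y\in\Xi_\alpha=\{y:P(y)\ge\alpha\}. \tag{1.1}
$$

Its constraint is the probable event constraint (PEC). The violation probability of a decision is

$$
V(x)=\mathbb P[\,g_j(x,\xi)>0\text{ for some }j\,].
$$

Every feasible $x$ satisfies $V(x)\le\mathbb P[\xi\notin\Xi_\alpha]$. Thus the PEC implies the chance constraint $V(x)\le\beta$ if $\Xi_\alpha$ has mass $1-\beta$. This is the first part of Proposition 2.2 in [1] and of Proposition 2 in [2]. We call it the *mass rule*.

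Raising $\alpha$ shrinks the probable set and can only lower the optimal cost. We ask how far $\alpha$ can be raised before the chance guarantee is lost, and how much conservatism remains at that point.

### 1.2. The proposed method

Unless stated otherwise, we work under the following assumptions.

**Assumption 1.** *The coordinates of $\xi$ are independent. Each marginal density or mass function $p_i$ is even and satisfies $p_i\le p_i(0)<\infty$.*

**Assumption 2.** *For all $x$ and $j$, the set $\{y\in\mathbb R^u:g_j(x,y)>0\}$ is convex and Borel.*

Assumption 2 holds when $g_j(x,\cdot)$ is affine or concave. Nothing is assumed about the dependence on $x$.

Write $\alpha=e^{-L}P(0)$ and call $L\ge0$ the *depth*. Put $\varphi_i(t)=\ln(p_i(0)/p_i(t))$ and $I_i=\varphi_i(\xi_i)$. The probable set is

$$
\Xi(L)=\Big\{y:\sum_i\varphi_i(y_i)\le L\Big\},
$$

so the mass rule bounds $V(x)$ by $\mathbb P[\sum_iI_i>L]$.

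Let $\varepsilon_1,\dots,\varepsilon_u$ be independent uniform signs, independent of $\xi$. For $w\in[0,\infty)^u$, define

$$
\pi_L(w)=\mathbb P\Big[\sum_i\varepsilon_iw_i>L\Big],\qquad
\Psi_m(L)=\mathbb E\min\{1,\,2m\,\pi_L(I)\}. \tag{1.2}
$$

We call $\Psi_m$ the *signed bound*, and propose to choose $L$ so that $\Psi_m(L)\le\beta$.

### 1.3. Related work

Calibrating an uncertainty set by its mass is standard; see [7]. It is also well known that sets of small mass can be safe. For independent, symmetric, bounded errors and a linear constraint, Ben-Tal and Nemirovski [3] used ellipsoids. In the same setting, Bertsimas and Sim [4] showed that a budget of order $\sqrt u$ suffices. Square-root cancellation is therefore not new here.

The closest general result is that of Bertsimas, den Hertog and Pauphilet [5], which treats concave constraints, convex compact uncertainty sets and sub-Gaussian noise. Nemirovski and Shapiro [6] build safe approximations from moment generating functions. Approximations based on the dominating failure point are studied in [8].

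In PECO the density dictates the set, which may be disconnected or finite. It cannot simply be replaced by its convex hull, since a concave constraint can hold on a set and fail on its hull. Moreover, Assumption 1 allows distributions without a mean.

We handle these difficulties through a diameter problem on the discrete cube. Its unweighted form is Kleitman's theorem [9]. Lemma 2.1 is a weighted adaptation of the Croot–Lev–Pach rank argument [10], in the form used by Huang, Klurman and Pohoata [11, Section 2]; see also Dvir and Moran [12]. Section 4 uses a splitting similar to those in [3, 4], Birnbaum's peakedness comparison [13], and moment estimates in the style of Gluskin and Kwapień [14].

### 1.4. Contributions

Under Assumptions 1 and 2, we prove the following.

1. Every PECO-feasible decision has $V(x)\le\Psi_m(L)$. This is never worse than the mass rule (Theorem 2.2).
2. For every distribution, $m$ and $L$, rearranging the marginals gives linear programs whose violation probabilities come within a constant factor of $\Psi_m(L)$ (Theorem 3.2).
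3. For continuous log-concave marginals and $m=1$, the Laplace distribution is the exact worst case (Theorem 4.1).
4. In that class, with $q=\ln(1/(2\beta))\in[2,u]$, the best safe depth overestimates the margin of a linear constraint by a worst-case factor of order $\sqrt{u/q}$. The mass rule can lose a factor of $u/(3q)$ (Theorem 4.2).

We also give a version for skewed log-concave marginals, and an example in which embedding historical data cannot realize the improvement without superexponentially many points. All proofs are in the appendices.

## 2. The Signed Bound

### 2.1. Relations between the PEC and the chance constraint

Fix the magnitudes $|\xi_i|$ and suppose that two sign patterns violate the same constraint. Their midpoint also violates it, so for a feasible decision the midpoint is improbable. The midpoint is zero wherever the patterns disagree. The patterns must therefore agree on coordinates of large total weight, which limits their number.

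**Lemma 2.1** (on weighted agreement). *Let $w\in[0,\infty)^u$ and $A\subseteq\{-1,1\}^u$. If $\sum_{i:s_i=t_i}w_i>L$ for all $s,t\in A$, then $2^{-u}|A|\le2\pi_L(w)$.*

The proof is in Appendix A.1.

**Theorem 2.2** (on the violation probability). *Under Assumptions 1 and 2, every $x$ feasible for (1.1) at depth $L\ge0$ satisfies*

$$
V(x)\le\Psi_m(L)\le\mathbb P\Big[\sum_iI_i>L\Big].
$$

*The second inequality is an equality if $m\ge2^{u-1}$. At the other end,*

$$
\Psi_1(L)=\mathbb P\Big[\Big|\sum_i\varepsilon_iI_i\Big|>L\Big].
$$

**Corollary 2.3** (on identical marginals). *Suppose also that all coordinates have one fixed marginal with $0<s^2=\mathbb EI_1^2<\infty$, and fix $\beta\in(0,1)$. For all sufficiently large $u$ and all $m$, the depth*

$$
L=2s\sqrt{2u\ln(4m/\beta)}
$$

*guarantees $V(x)\le\beta$. The mass rule requires depth $(1+o(1))\,u\,\mathbb EI_1$.*

Both results are proved in Appendix A.2. The moment condition concerns the log-likelihood rather than $\xi$. It holds, for example, for Cauchy errors.

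### 2.2. Illustrative examples of the assumptions

Concavity, symmetry and independence each matter, even for one constraint. Let $\Gamma_k$ denote a sum of $k$ independent standard exponential variables. A *Laplace* variable has density $e^{-|t|}/2$.

**Proposition 2.4** (on dropping an assumption). *In each case below, $m=n=1$ and $x=L$ is feasible at depth $L$.*

1. *For independent Laplace coordinates and $g=\|y\|_1-x$, we have $V(x)=\mathbb P[\xi\notin\Xi(L)]=\mathbb P[\Gamma_u>L]$.*
2. *The same equalities hold for independent standard exponential coordinates and $g=\sum_iy_i-x$.*
3. *For $P(y)\propto e^{-\|y\|_\infty}$ and $g=y_1-x$, the inequality $V(x)\le\beta$ requires $L\ge(1-2\beta)u$.*

The proof is in Appendix A.3.

## 3. The Limits of the Signed Bound

### 3.1. A matching construction

The mass rule and the signed bound use only the distributions of the likelihoods. They ignore where outcomes of a given likelihood are located.

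**Definition 3.1** (on likelihood equivalence). Two distributions satisfying Assumption 1 are *likelihood-equivalent* if they have the same integer coordinates and, for each $i$, $\tilde p_i(0)=p_i(0)$ and $\tilde p_i(\tilde\xi_i)$ has the same law as $p_i(\xi_i)$.

**Theorem 3.2** (on optimality of the signed bound). *Take any distribution satisfying Assumption 1, and any $m\ge1$, $L\ge0$ and $\delta>0$. There are a likelihood-equivalent distribution, with probable set $\tilde\Xi(L)$, and vectors $\sigma^1,\dots,\sigma^m\in\{-1,1\}^u$ such that the solution $x^*$ of*

$$
\min_{x\in\mathbb R}\ x\quad\text{s.t.}\quad \sigma^j\cdot y\le x\quad\text{for all }j\le m,\ y\in\tilde\Xi(L)
$$

*satisfies, under that distribution,*

$$
V(x^*)\ \ge\ \mathbb E\big[1-(1-\pi_L(I))^m\big]-\delta\ \ge\ (1-e^{-1/2})\,\Psi_m(L)-\delta .
$$

The proof is in Appendix B.1. It follows that any valid bound depending only on $m$, $L$ and the equivalence class is at least $\Psi_m(L)/2.55$. This holds for every class separately.

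The factor 2 in (1.2) cannot be reduced either.

**Proposition 3.3** (on the constant). *For each $u\ge2$, there is a sequence of integer distributions satisfying Assumption 1, each with one linear constraint and a decision $x$ feasible at depth $L=u-3/2$, along which $V(x)/\Psi_1(L)\to1$.*

The proof is in Appendix B.2.

### 3.2. Discussion

Theorem 3.2 does not say that the signed bound is tight for each individual distribution. For standard Gaussian $\xi$, the probable set is a ball. Separation then gives the familiar dimension-free bound $V(x)\le m\,\mathbb P[\xi_1>\sqrt{2L}]$.

One might hope that all log-concave marginals behave like this, since the rearrangements in Theorem 3.2 have gaps in their supports. The next section shows that they do not.

## 4. The Exact Threshold for Log-concave Uncertainty

**Assumption 3.** *Every coordinate of $\xi$ is continuous and has a log-concave density.*

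### 4.1. The worst-case distribution

Let $T_u(L)=\mathbb P[\Lambda_1+\dots+\Lambda_u>L]$, where the $\Lambda_i$ are independent Laplace variables. For $0<\beta<1/2$, define $L^*=L^*(u,\beta)$ by $T_u(L^*)=\beta$.

**Theorem 4.1** (on the exact safe depth). *Under Assumptions 1–3, every $x$ feasible at depth $L>0$ satisfies*

$$
V(x)\le m\,T_u(L).
$$

*For $m=1$, equality holds for Laplace coordinates, $g=\sum_iy_i-x$ and $x=L$. Hence $L^*$ is the smallest depth that guarantees $V(x)\le\beta$ throughout this class when $m=1$. Moreover,*

$$
L^*\le2\sqrt{u\ln(1/\beta)}+\ln(1/\beta). \tag{4.1}
$$

*For fixed $\beta$, we have $L^*\sim z_\beta\sqrt{2u}$ as $u\to\infty$, where $z_\beta$ is the standard normal $(1-\beta)$-quantile.*

The proof is in Appendix C.1.

### 4.2. The remaining conservatism

Consider minimizing a margin $x$ subject to $a\cdot\xi\le x$, where $a\ne0$. The chance constraint gives the $(1-\beta)$-quantile $Q_\beta(a)$ of $a\cdot\xi$. The PEC gives $h_L(a)=\sup_{y\in\Xi(L)}a\cdot y$.

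Call $L$ *safe* for the distribution if $h_L(a)\ge Q_\beta(a)$ for all $a\neq0$, and put

$$
\kappa(L)=\sup_{a\ne0}\frac{h_L(a)}{Q_\beta(a)} .
$$

**Theorem 4.2** (on the price of the PEC). *Let $q=\ln(1/(2\beta))$ satisfy $2\le q\le u$.*

1. *Under Assumptions 1 and 3, $L^*$ is safe and $\kappa(L^*)\le228\sqrt{u/q}$.*
2. *For independent Laplace coordinates, every safe depth has $\kappa(L)\ge\frac18\sqrt{u/q}$. The depth given by the mass rule has $\kappa(L)\ge u/(3q)$.*

The proof is in Appendix C.2; the constants are not optimized. The lower bound concerns one threshold that is safe for all linear constraints. It does not apply to thresholds tuned to a particular $a$, or to sets other than density level sets.

### 4.3. Skewed marginals

For log-concave marginals, symmetry can be dropped if depth is measured from the density at the mean.

**Proposition 4.3** (on skewed marginals). *Let the coordinates be independent, and let Assumptions 2 and 3 hold. For $\beta\in(0,1)$, put $\lambda=\ln(m/\beta)$. If*

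$$
\alpha=e^{-L}P(\mathbb E\xi),\qquad L\ge\sqrt{12u\lambda}+12\lambda,
$$

*then every $x$ feasible for (1.1) satisfies $V(x)\le\beta$.*

The proof is in Appendix C.3. This is consistent with Proposition 2.4(2), where $P(\mathbb E\xi)=e^{-u}P(0)$.

### 4.4. Discussion of data embedding

The solution method of [1] enforces the constraints only at historical data points that are probable. A safe probable set can be so small that it contains none of them.

**Proposition 4.4** (on probable data points). *Take independent Laplace coordinates, $2\le q\le u$, and $D$ independent samples of $\xi$. The probability that at least one sample lies in $\Xi(L^*)$ is at most $D\,(120q/u)^{u/2}$.*

The proof is in Appendix C.4. For fixed $\beta$, observing even one probable point with probability $1/2$ requires $D\ge u^{(1/2-o(1))u}$.

## 5. Application

In the DC optimal power flow model of [1, Section 5], the line flows and generator outputs are affine in the forecast errors once the decision is fixed. Assumption 2 therefore holds if each two-sided limit is counted as two constraints.

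Suppose the errors are modeled as $\xi_i=b_i\Lambda_i$, with $b_i>0$ and independent Laplace variables $\Lambda_i$. Then $\Xi(L)$ is the convex hull of the $2u$ points $\pm Lb_ie_i$, where $e_i$ is the $i$th unit vector. Embedding these synthetic points solves the PECO exactly, and every safety margin is proportional to $L$.

The mass rule needs $L\ge(1-\beta)(u-1)$, by (C.5) below. Theorem 4.1 allows the right side of (4.1), with $\beta/m$ in place of $\beta$. For $\beta=0.01$, these formulas give the following depths.

| $u$ | Mass rule, at least | Sufficient for $m=1$ | Sufficient for $m=1000$ |
|---|---|---|---|
| 100 | 98 | 48 | 80 |
| 1,000 | 989 | 141 | 227 |
| 10,000 | 9,899 | 434 | 691 |

The gain requires many independent sources of error. Formula (4.1) gives none at the sizes tested in [1], where $u\le10$.

## 6. Conclusion

For independent symmetric uncertainty peaked at zero, and constraints concave in the uncertainty, a signed sum of log-likelihood ratios controls the violation probability of PECO. No bound using the same information is better by more than a constant factor.

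For continuous log-concave marginals and one constraint, the Laplace distribution determines the exact worst-case threshold. At a fixed small risk level, this threshold limits the conservatism for linear constraints to order $\sqrt u$, while the mass rule can lose order $u$. No threshold that is safe for all linear constraints improves this worst-case order.

## Appendix A. Proofs in Section 2

### A.1. Proof of Lemma 2.1

Write $w(S)=\sum_{i\in S}w_i$ and $d=\sum_iw_i-L$. Identify $\{-1,1\}^u$ with $\mathbb F_2^u$. Over $\mathbb F_2$, consider the matrix

$$
M(s,t)=\sum_{S:\,w(S)<d}\ \prod_{i\in S}(s_i+t_i),\qquad s,t\in A.
$$

Let $\Delta$ be the set on which $s$ and $t$ differ. The product is 1 exactly when $S\subseteq\Delta$. By hypothesis $w(\Delta)<d$, so every subset of $\Delta$ occurs in the sum. Thus $M(s,t)=2^{|\Delta|}\bmod2$. The matrix is the identity and has rank $|A|$.

Expanding the products gives monomials $\prod_{i\in S_1}s_i\prod_{i\in S_2}t_i$ with $w(S_1)+w(S_2)<d$. Group those with $w(S_1)<d/2$ according to $S_1$. The others have $w(S_2)<d/2$; group them according to $S_2$. Each group is a matrix of rank at most one. Therefore

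$$
|A|\le2\,\#\{S:w(S)<d/2\}.
$$

If $S$ is the set of negative entries of a sign vector $\varepsilon$, then $w(S)<d/2$ is equivalent to $\sum_i\varepsilon_iw_i>L$. The number of such sets is thus $2^u\pi_L(w)$. ∎

### A.2. Proofs of Theorem 2.2 and Corollary 2.3

The vector $\xi$ has the law of $(\varepsilon_i|\xi_i|)_i$. Condition on $r_i=|\xi_i|$ and put $w_i=\varphi_i(r_i)$, which is finite almost surely. Let $A_j$ be the set of sign vectors $s$ with $g_j(x,(s_ir_i)_i)>0$.

For $s,t\in A_j$, put $y_i=(s_i+t_i)r_i/2$. Each $y_i$ is $0$ or $\pm r_i$, so integer coordinates remain integer. Assumption 2 gives $g_j(x,y)>0$. Since $x$ is feasible, $y\notin\Xi(L)$, that is,

$$
\sum_{i:s_i=t_i}w_i=\sum_i\varphi_i(y_i)>L.
$$

Lemma 2.1 and a union bound show that the conditional violation probability is at most $\min\{1,2m\pi_L(w)\}$. Averaging gives $V(x)\le\Psi_m(L)$.

If $\sum_iw_i\le L$, then $\pi_L(w)=0$. Otherwise $\pi_L(w)\ge2^{-u}$. This proves the comparison with the mass rule, including equality for $m\ge2^{u-1}$. For $L\ge0$, symmetry gives $2\pi_L(w)=\mathbb P[|\sum_i\varepsilon_iw_i|>L]$, which proves the formula for $\Psi_1$.

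For the corollary, Hoeffding's inequality gives $\pi_L(w)\le\exp(-L^2/(2\|w\|_2^2))$. Hence

$$
\Psi_m(L)\le\mathbb P\big[\|I\|_2^2>4s^2u\big]+2m\,e^{-L^2/(8s^2u)}.
$$

At the stated depth, the second term is $\beta/2$. The first tends to zero by the law of large numbers. The same law, applied to $\sum_iI_i$, gives the claim about the mass rule. ∎

### A.3. Proof of Proposition 2.4

In the first two cases, $g(x,y)=\ln(P(0)/P(y))-x$ on the support. The variable $\ln(P(0)/P(\xi))$ has the law of $\Gamma_u$, which proves both claims.

In the third case, $\Xi(L)=[-L,L]^u$. Since

$$
e^{-\|y\|_\infty}=\int_0^\infty e^{-r}\,\mathbf 1\{\|y\|_\infty\le r\}\,dr,
$$

the vector $\xi$ has the law of $\Gamma_{u+1}U$, with $U$ independent of $\Gamma_{u+1}$ and uniform on $[-1,1]^u$. Using $\mathbb E[1/\Gamma_{u+1}]=1/u$, we get

$$
V(x)=\tfrac12\,\mathbb E(1-L/\Gamma_{u+1})_+\ge\tfrac12(1-L/u).\qquad∎
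$$

## Appendix B. Proofs in Section 3

### B.1. Proof of Theorem 3.2

We move each outcome to a distance from zero that is nearly proportional to its value of $\varphi_i$.

Fix $\gamma>0$ and an integer $K$ with $K\gamma>L$. For $0\le k<K$, let

$$
A_{ik}=\{t>0:k\gamma\le\varphi_i(t)<(k+1)\gamma\}.
$$

Its counting or Lebesgue measure $\ell_{ik}$ is finite, because $p_i$ has a positive lower bound on it. Choose a positive integer $R\ge\max_{i,k}\ell_{ik}$.

Define an even function $\tilde p_i$ as follows, using only integer arguments for an integer coordinate.

- Put $\tilde p_i(0)=p_i(0)$.
- On $(kR,kR+\ell_{ik}]$, use the decreasing rearrangement of $p_i|_{A_{ik}}$, taken left-continuous in the continuous case.
- For $t>0$, put $\tilde p_i(KR+t)=p_i(t)\,\mathbf 1\{\varphi_i(t)\ge K\gamma\}$.
- At all other positive arguments, put $\tilde p_i=0$.

The product of these marginals is likelihood-equivalent to the original distribution. By construction,

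$$
\Big|\frac\gamma R|t|-\tilde\varphi_i(t)\Big|\le\gamma\qquad\text{whenever }\tilde\varphi_i(t)<K\gamma. \tag{B.1}
$$

Since $L<K\gamma$, every $y\in\tilde\Xi(L)$ satisfies $(\gamma/R)\|y\|_1\le L+u\gamma$. Thus $(\gamma/R)x^*\le L+u\gamma$ for every choice of the $\sigma^j$.

Choose the $\sigma^j$ independently and uniformly. Condition on $\tilde\xi$ and suppose that $\max_i\tilde I_i<K\gamma$. Write $\tilde\xi_i=s_i|\tilde\xi_i|$ with $s_i\in\{-1,1\}$. By (B.1),

$$
\frac\gamma R\,\sigma^j\cdot\tilde\xi\ \ge\ \sum_i\sigma^j_is_i\tilde I_i-u\gamma .
$$

Constraint $j$ is therefore violated whenever $\sum_i\sigma_i^js_i\tilde I_i>L+2u\gamma$. These $m$ sufficient events are conditionally independent, each with probability $\pi_{L+2u\gamma}(\tilde I)$.

The vectors $\tilde I$ and $I$ have the same law. By averaging, some fixed choice of the $\sigma^j$ satisfies

$$
V(x^*)\ge\mathbb E\Big[\big(1-(1-\pi_{L+2u\gamma}(I))^m\big)\,\mathbf 1\{\max_iI_i<K\gamma\}\Big].
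$$

Let $K\to\infty$ and then $\gamma\downarrow0$. By monotone convergence, the right side tends to $\mathbb E[1-(1-\pi_L(I))^m]$. Finally, for $\pi\in[0,1]$,

$$
1-(1-\pi)^m\ge1-e^{-m\pi}\ge(1-e^{-1/2})\min\{1,2m\pi\},
$$

where the last step uses concavity. ∎

### B.2. Proof of Proposition 3.3

For an integer $k\ge1$, give each coordinate mass $e/(e+2k)$ at zero. Give it mass $1/(e+2k)$ at each integer $t$ with $uk\le|t|<(u+1)k$. Then $\varphi_i=1$ at every nonzero point of the support.

At depth $u-3/2$, a probable outcome has at most $u-2$ nonzero coordinates. So $x=(u-2)(u+1)k$ is feasible for the constraint $y_1+\dots+y_{u-1}\le x$.

Since $(u-1)uk>x$, this constraint fails whenever the first $u-1$ coordinates are positive. Thus

$$
V(x)\ge\Big(\frac{k}{e+2k}\Big)^{u-1}\longrightarrow2^{1-u}\qquad(k\to\infty).
$$

Also $\mathbb P[I=(1,\dots,1)]\to1$, so $\Psi_1(L)\to\mathbb P[|\sum_i\varepsilon_i|>u-3/2]=2^{1-u}$. Together with $V(x)\le\Psi_1(L)$, this proves the claim. ∎

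## Appendix C. Proofs in Section 4

We use three standard facts [15, 16].

- **(F1)** Sums of independent log-concave variables are log-concave. A log-concave density is bounded and has a log-concave survival function.
- **(F2)** Symmetric unimodal laws are the mixtures of uniform laws on centered intervals, including the point mass at zero. They are closed under independent sums.
- **(F3)** A log-concave variable $X$ satisfies $\mathbb P[X<\mathbb EX]\ge1/e$. If it is nonnegative, then $\mathbb EX^2\le2(\mathbb EX)^2$.

### C.1. Proof of Theorem 4.1

By a union bound, it suffices to treat $m=1$. We may assume that the violation set is nonempty.

*Step 1: separation and duality.* The violation set and $\Xi(L)$ are disjoint convex sets. Separate them by a hyperplane with normal $a\ne0$. Hyperplanes have probability zero, so

$$
V(x)\le\mathbb P[a\cdot\xi>h],\qquad h=h_L(a).
$$

Write $\varphi(y)=\sum_i\varphi_i(y_i)$, and consider the dual function

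$$
d(\nu)=\sup_{y:\,\varphi(y)<\infty}\{a\cdot y-\nu(\varphi(y)-L)\}.
$$

Since $\varphi(0)=0<L$, Slater's condition gives $\nu_0\ge0$ with $d(\nu_0)=h$. For $\nu>\nu_0$,

$$
d(\nu)=\nu\Big(L+\sum_ic_i\Big)\le h+(\nu-\nu_0)(L-\inf\varphi),
$$

where $c_i=\sup_t\{a_it/\nu-\varphi_i(t)\}\ge0$. In particular, each $c_i$ is finite. Put $X_i=a_i\xi_i/\nu$. Letting $\nu\downarrow\nu_0$ gives

$$
V(x)\le\sup_{\nu>\nu_0}\ \mathbb P\Big[\sum_i(X_i-c_i)>L\Big]. \tag{C.1}
$$

This step does not use symmetry.

*Step 2: a bound for each coordinate.* Fix $\nu$ and put

$$
Y_i=\operatorname{sgn}(X_i)\,(|X_i|-c_i)_+ .
$$

Then $X_i-c_i\le Y_i$, and $Y_i$ is symmetric unimodal. Since $\varphi_i$ is even and nonnegative, the definition of $c_i$ gives $|Y_i|\le I_i$.

For $t\ge0$, let $r=\sup\{s\ge0:\varphi_i(s)\le t\}$. Convexity and $\varphi_i(0)=0$ give

$$
\varphi_i(r'+s)\ge\varphi_i(r')+\varphi_i(s)\ge t+\varphi_i(s)\qquad(r'>r,\ s\ge0).
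$$

Integrating the corresponding inequality for $p_i$ over $s$ gives $\mathbb P[|\xi_i|>r']\le e^{-t}$. Letting $r'\downarrow r$, we obtain

$$
\mathbb P[|Y_i|>t]\le\mathbb P[I_i>t]\le e^{-t}=\mathbb P[|\Lambda_i|>t]. \tag{C.2}
$$

*Step 3: replacement.* If $W$ is symmetric unimodal, then $t\mapsto\mathbb P[|W+t|>L]$ is even and nondecreasing in $|t|$. This is immediate for a centered uniform law, and passes to mixtures.

Replace the $Y_i$ by independent $\Lambda_i$, one at a time. By (F2) and (C.2), no replacement decreases the probability that the absolute value of the sum exceeds $L$. Symmetry then gives $\mathbb P[\sum_iY_i>L]\le T_u(L)$. With (C.1), this proves the bound.

*Step 4: equality and estimates.* For Laplace coordinates, $\Xi(L)$ is the $\ell_1$ ball of radius $L$. Hence $x=L$ is feasible for $\sum_iy_i\le x$, and $V(x)=T_u(L)$.

For $0\le t<1$,

$$
\ln\mathbb Ee^{t\sum_i\Lambda_i}=-u\ln(1-t^2)\le \frac{ut^2}{1-t}.
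$$

Chernoff's bound with $\lambda=\ln(1/\beta)$ and $t=\sqrt\lambda/(\sqrt\lambda+\sqrt u)$ gives (4.1). The asymptotic formula follows from the central limit theorem, since $\mathbb E\Lambda_i^2=2$. ∎

### C.2. Proof of Theorem 4.2

Safety of $L^*$ follows from Theorem 4.1. Since $\ln(1/\beta)=q+\ln2\le1.35q$ and $q\le u$, inequality (4.1) gives $L^*\le4\sqrt{uq}$.

Rescaling coordinates does not change $\kappa$, so assume $p_i(0)=1/2$. Then $|\xi_i|$ has density at most one, and hence $\mathbb E|\xi_i|\ge1/2$. By symmetry we may take $a\ge0$. Put

$$
S=a\cdot\xi,\qquad M=\|S\|_q,\qquad Q=Q_\beta(a),
$$

where $\|S\|_q=(\mathbb E|S|^q)^{1/q}$.

*Step 1: the quantile controls the moment.* By (F1), the function $-\ln\mathbb P[|S|>t]$ is convex on $t\ge0$. It equals $0$ at zero and $q$ at $Q$. So $\mathbb P[|S|>tQ]\le e^{-qt}$ for $t\ge1$.

Thus $|S|$ is stochastically dominated by $Q\max\{1,\Gamma_1/q\}$. Since $\|\Gamma_1\|_q\le q$, we get $M\le2Q$.

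*Step 2: two lower bounds on the moment.* Let $k=\lfloor q/2\rfloor\ge q/4$. Keeping only the terms in which $k$ indices each appear twice gives

$$
\mathbb E\Big(\sum_i\varepsilon_i\Big)^{2k}\ge\binom uk\frac{(2k)!}{2^k}\ge\Big(\frac{2uk}{e^2}\Big)^k.
$$

Hence $\|\sum_i\varepsilon_i\|_q\ge\sqrt{uq}/4$. Apply Jensen's inequality to the magnitudes $|\xi_i|$, and then average the coefficients over all permutations. This gives

$$
M\ge\Big\|\sum_i\varepsilon_ia_i\mathbb E|\xi_i|\Big\|_q
\ge\frac14\sqrt{\frac qu}\,\sum_ia_i\mathbb E|\xi_i|. \tag{C.3}
$$

Next, suppose that $y_i>4$ for $i\in J$ and that $\sum_{i\in J}\varphi_i(y_i)\le q$. For $i\in J$,

$$
\mathbb P[y_i/2\le\xi_i\le y_i]\ge\tfrac14y_ie^{-\varphi_i(y_i)}\ge e^{-\varphi_i(y_i)}.
$$

These events occur together with probability at least $e^{-q}$. Also $M\ge\|\sum_{i\in J}a_i\xi_i\|_q$, by Jensen's inequality. Therefore

$$
\sum_{i\in J}a_iy_i\le2eM. \tag{C.4}
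$$

*Step 3: the upper bound.* It suffices to bound $a\cdot y$ for $y\in\Xi(L)$ with $y\ge0$. Divide the indices into three classes.

- Indices with $y_i\le4$ contribute at most $4\|a\|_1\le32\sqrt{u/q}\,M$, by (C.3).
- Partition the indices with $y_i>4$ and $\varphi_i(y_i)\le q$ into as few groups as possible, each with $\sum\varphi_i(y_i)\le q$. All groups but at most one have sum above $q/2$. By (C.4), this class contributes at most $2e(1+2L/q)M$.
- For each remaining index, put $\theta=q/\varphi_i(y_i)<1$. Convexity gives $\varphi_i(\theta y_i)\le q$. If $\theta y_i>4$, then (C.4) gives $a_i\theta y_i\le2eM$. Otherwise $a_i\theta y_i\le4a_i\le8M$, since $M\ge a_i\mathbb E|\xi_i|$. So this class contributes at most $8(L/q)M$.

Adding these bounds and using $M\le2Q$ and $q\le u$ gives

$$
\kappa(L)\le76\sqrt{u/q}+38L/q.
$$

Part 1 now follows from $L^*\le4\sqrt{uq}$.

*Step 4: the lower bounds.* For Laplace coordinates, $h_L(a)=L\|a\|_\infty$ and $Q_\beta(e_1)=q$. Hence $\kappa(L)\ge L/q$.

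If $L$ is safe, take $a=(1,\dots,1)$. Step 1 and (C.3) give $L\ge Q\ge M/2\ge\sqrt{uq}/8$.

For the mass rule, Markov's inequality gives

$$
1-\beta\le\mathbb P[\Gamma_u\le L]\le L\,\mathbb E[1/\Gamma_u]=\frac L{u-1}. \tag{C.5}
$$

Since $u\ge2$ and $\beta\le e^{-2}/2$, this implies $L\ge u/3$. ∎

### C.3. Proof of Proposition 4.3

Translate so that $\mathbb E\xi=0$, and again put $\varphi_i=\ln(p_i(0)/p_i)$. These functions are convex, vanish at zero and are bounded below. Thus (C.1) holds for each constraint separately.

We claim that each term $Z=X-c$ in (C.1) satisfies

$$
\mathbb Ee^{tZ}\le1+3t^2\qquad(0\le t\le1/12). \tag{C.6}
$$

This is clear if $X=0$. Otherwise $X$ has mean zero and a log-concave density $p$ with $p(s)\le p(0)e^{c-s}$.

Let $\rho=\mathbb P[X>0]$, so $\rho\le1-1/e$ by (F3). For $s,r\ge0$, log-concavity gives $p(s+r)p(0)\le p(s)p(r)$. Integrating over $r$ yields

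$$
\mathbb P[X>s]\le\rho\min\{1,e^{c-s}\}\qquad(s\ge0).
$$

Hence $Z_+$ is stochastically dominated by $\Gamma_1$, and $\mathbb EX_-=\mathbb EX_+\le\rho(1+c)$. Applying (F3) to $|X|$ conditionally on each sign gives

$$
\mathbb EX^2\le\frac{2(\mathbb EX_+)^2}{\rho(1-\rho)}\le2(e-1)(1+c)^2.
$$

First suppose that $c\le7/2$. Using $e^v\le1+v+v^2/2$ for $v\le0$, the domination of $Z_+$, and $t\ge12t^2$, we get

$$
\begin{aligned}
\mathbb Ee^{tZ}&\le1-tc+\frac{t^2}2\mathbb EZ^2+\frac{t^2}{1-t}\\
&\le1+t^2\Big[(e-1)(1+c)^2+\frac{c^2}2-12c+\frac{12}{11}\Big].
\end{aligned}
$$

The bracket is convex in $c$, and is below 3 at both $c=0$ and $c=7/2$.

Now suppose that $c>7/2$. With probability at least $1/e$ we have $Z<-c$. Therefore

$$
\mathbb Ee^{tZ}\le\frac1{1-t}-\frac{1-e^{-7t/2}}e\le1+\frac{t^2}{1-t},
$$

because $1-e^{-7t/2}\ge\frac72t(1-\frac74t)\ge et$. This proves (C.6).

By Chernoff's bound, each constraint fails with probability at most $\exp(3ut^2-tL)$. Take $t=\min\{1/12,\sqrt{\lambda/(3u)}\}$. In either case the assumption on $L$ makes this at most $e^{-\lambda}=\beta/m$. A union bound finishes the proof. ∎

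### C.4. Proof of Proposition 4.4

One sample lies in $\Xi(L)$ with probability

$$
\mathbb P[\Gamma_u\le L]\le L^u/u!\le(eL/u)^u.
$$

Use $L^*\le4\sqrt{uq}$ and $16e^2<120$, and take a union bound over the $D$ samples. ∎
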